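# GMERR and Normal Matrices – a Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ehrig and Deuflhard showed that GMERR without restarts converges for every right-hand side exactly when the nonsingular system matrix is normal. This note derives both directions from one elementary argument, without using the spectral theorem, the Schur form or polynomial interpolation. The proof covers complex matrices and, like the original one, admits complex right-hand sides. They cannot be dispensed with: a non-normal 2×2 matrix shows that the "only if" part is false if only real right-hand sides are tested. The nonsingular real matrices for which GMERR converges for every real right-hand side are determined as well.

**AMS Subject Classification:** 65F10, 15A18

**Keywords:** GMERR, Krylov subspace methods, normal matrices, invariant subspaces

## 1 Introduction

The method GMERR of WEISS [6] minimizes the Euclidean error of a nonsingular linear system over Krylov subspaces generated by the transposed matrix. Its stable implementation has been studied by ROZLOŽNÍK AND WEISS [4]. The main theoretical result of EHRIG AND DEUFLHARD [2, Theorem 3] is that the unrestarted method converges for every right-hand side if and only if the matrix is normal. Their proof, the only one we know in the literature, combines a quoted normality criterion with unitary diagonalization and Lagrange interpolation. In this note we replace all three by a single argument. Apart from orthogonal complements, it needs only the existence of an eigenvector in a nonzero complex invariant subspace.

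One point of the statement needs care. The setting of [2] is real, but the proof given there uses eigenvectors, which may be complex, as right-hand sides. We therefore prove the theorem for complex right-hand sides, and for all nonsingular complex matrices. For real right-hand sides alone the "if" part remains true, while the "only if" part fails (Section 4). The correct statement for that case is proved in the Appendix.

## 2 Formulation of the method

Let $A\in\mathbb C^{n\times n}$ be nonsingular, with conjugate transpose $A^H$. Given $b$ and an initial guess $x_0$, put $x^*=A^{-1}b$, $r_0=b-Ax_0$ and

$$\mathcal L_k=\operatorname{span}\{r_0,A^Hr_0,\dots,(A^H)^{k-1}r_0\},\qquad \mathcal K_k=A^H\mathcal L_k .$$

The GMERR iterate $x_k$ is the point of $x_0+\mathcal K_k$ closest to $x^*$ in the 2-norm. This is equivalent to the Galerkin condition $b-Ax_k\perp\mathcal L_k$. Throughout, arithmetic is exact and there are no restarts. We write

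$$\mathcal L(v)=\operatorname{span}\{v,A^Hv,(A^H)^2v,\dots\}$$

for the smallest $A^H$-invariant subspace containing $v$. The definition of the method then translates into the following criterion.

**Lemma 1.** *GMERR converges to $x^*$ if and only if $A^{-1}r_0\in\mathcal L(r_0)$. In that case it reaches $x^*$ in at most $\dim\mathcal L(r_0)$ steps.*

*Proof.* The spaces $\mathcal L_k$ grow strictly until they are invariant, so $\mathcal L_k=\mathcal L(r_0)$ for $k\ge\dim\mathcal L(r_0)$. For these $k$ also $\mathcal K_k=\mathcal L(r_0)$, because $A^H$ is injective. Hence $x_k-x_0$ is the orthogonal projection of $x^*-x_0=A^{-1}r_0$ onto $\mathcal L(r_0)$. □

For fixed $x_0$, the residual $r_0$ ranges over all vectors as $b$ does. So we may take $x_0=0$ and $r_0=b$ from now on. For real data it makes no difference whether the spans are formed over $\mathbb R$ or $\mathbb C$, since the projection of a real vector onto a space spanned by real vectors is real.

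## 3 Convergence proof for GMERR

We show that each side of the theorem is equivalent to the condition

$$\text{every eigenvector of }A^H\text{ is an eigenvector of }A. \tag{E}$$

**Theorem 2.** *Let $A\in\mathbb C^{n\times n}$ be nonsingular. GMERR without restarts converges for every $b\in\mathbb C^n$ if and only if $A$ is normal.*

*Proof.* *Either property implies* (E). Let $A^Hv=\lambda v$ with $v\neq0$. If GMERR converges for $b=v$, then $A^{-1}v\in\mathcal L(v)=\operatorname{span}\{v\}$, so $v$ is an eigenvector of $A$. If $A$ is normal, so is $M=A-\bar\lambda I$, and $\|Mv\|^2=v^HMM^Hv=0$.

(E) *implies both properties.* Let $S$ be an $A^H$-invariant subspace, and let $V\subseteq S$ be the span of the eigenvectors of $A^H$ that lie in $S$. By (E) we have $AV\subseteq V$, hence $A^HV^\perp\subseteq V^\perp$. Thus $S\cap V^\perp$ is $A^H$-invariant and contains no eigenvector of $A^H$, so it is $\{0\}$. Therefore $S=V$ is spanned by common eigenvectors of $A$ and $A^H$.

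For $S=\mathbb C^n$ this gives $AA^H=A^HA$. For $S=\mathcal L(b)$ it gives $A^{-1}b\in\mathcal L(b)$, which is convergence. □

The proof also bounds the number of steps. If $A$ is normal with $d$ distinct eigenvalues, then $b$ is a sum of at most $d$ eigenvectors of $A^H$. Hence $\dim\mathcal L(b)\le d\le n$, and GMERR needs at most $d$ steps.

**Remark.** The ingredients of this proof are classical. Taking an eigenvector as right-hand side to obtain (E) is the opening step of [2, Lemma 2]. Passing to the orthogonal complement of the span of all eigenvectors is a familiar device from proofs of the spectral theorem. Both (E) and the $A$-invariance of all $A^H$-invariant subspaces are known characterizations of normality, see SAAD [5, p. 22] and GRONE ET AL. [3]. Krylov spaces that are also invariant under the adjoint are studied in Hilbert space by CARUSO ET AL. [1]. No result from these works is used above.

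The simplification comes from applying the complement argument inside the Krylov space as well as in $\mathbb C^n$. In [2] one direction rests on the criterion quoted from [5]. The other diagonalizes $A$ and interpolates a polynomial $q$ with $q(A^T)=A^{-1}$ and $q(0)=0$. One could instead combine Lemma 1 with the invariant subspace characterization, but that moves the work into a result whose usual proof again has two separate halves: the Schur form for one, and a trace identity or the spectral theorem for the other. Here the same four sentences serve both directions, and no orthonormal basis, canonical form or polynomial is constructed.

## 4 Real right-hand sides

By Theorem 2, a nonsingular real normal matrix gives convergence for every real $b$. The converse is false. For

$$A=\begin{pmatrix}0&-2\\1&0\end{pmatrix}$$

we have $AA^T=\operatorname{diag}(4,1)$ and $A^TA=\operatorname{diag}(1,4)$, so $A$ is not normal. Yet

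$$\det\,(b,\;A^Tb)=-2b_1^2-b_2^2\neq0$$

for every real $b\ne0$. Hence $\mathcal L(b)=\mathbb R^2$, and GMERR reaches the solution in at most two steps. The failure predicted by Theorem 2 occurs at $b=(1,i\sqrt2)^T$, which is an eigenvector of $A^T$ but not of $A$. ZAVORIN ET AL. [7] found a similar difference between real and complex right-hand sides for the complete stagnation of GMRES.

Theorem 3 in the Appendix shows that blocks of this kind account for all exceptions. In particular, the original equivalence holds for real right-hand sides whenever $A$ has no simple non-real eigenvalue.

**Remark.** For real $A$ one may also admit complex right-hand sides but keep the coefficients of the method real. This amounts to running real GMERR on $\operatorname{diag}(A,A)$, and the theorem holds in this reading too. Sufficiency is Theorem 2 for the doubled matrix. For necessity take the right-hand side $(u,A^Tu)$ with $u\in\mathbb R^n$. Lemma 1 gives a polynomial $q$ with $A^{-1}u=q(A^T)u$ and $A^{-1}A^Tu=q(A^T)A^Tu$. Thus $A^{-1}A^Tu=A^TA^{-1}u$ for every $u$, and $A$ is normal.

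## References

[1] N. Caruso, A. Michelangeli, P. Novati: *On Krylov solutions to infinite-dimensional inverse linear problems.* arXiv:1811.08202 (2018).

[2] R. Ehrig, P. Deuflhard: *GMERR – an Error Minimizing Variant of GMRES.* Preprint SC 97-63, Konrad-Zuse-Zentrum Berlin (1997).

[3] R. Grone, C.R. Johnson, E.M. Sá, H. Wolkowicz: *Normal matrices.* Linear Algebra Appl. **87**, pp. 213–225 (1987).

[4] M. Rozložník, R. Weiss: *On the stable implementation of the generalized minimal error method.* J. Comput. Appl. Math. **98**, pp. 49–62 (1998).

[5] Y. Saad: *Iterative Methods for Sparse Linear Systems.* PWS Publishing Co.: Boston (1996).

[6] R. Weiss: *Error-minimizing Krylov subspace methods.* SIAM J. Sci. Comput. **15**, pp. 511–527 (1994).

[7] I. Zavorin, D.P. O'Leary, H. Elman: *Complete stagnation of GMRES.* Linear Algebra Appl. **367**, pp. 165–183 (2003).

## Appendix: Convergence for all real right-hand sides

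The following classification is not needed for Theorem 2. All subspaces in this appendix are real.

**Theorem 3.** *Let $A\in\mathbb R^{n\times n}$ be nonsingular. GMERR without restarts converges for every $b\in\mathbb R^n$ if and only if $A$ is orthogonally similar to*

$$\operatorname{diag}(N,B_1,\dots,B_m),\qquad m\ge0,$$

*where $N$ is real and normal (possibly absent), and each $B_j$ is a real $2\times2$ matrix whose eigenvalues are non-real and are algebraically simple eigenvalues of $A$.*

*Proof.* The criterion of Lemma 1 is unaffected by an orthogonal change of basis.

Suppose that GMERR converges for every real $b$, and let $S$ be $A^T$-invariant. Lemma 1 gives $A^{-1}S\subseteq S$, hence $AS=S$. So every $A^T$-invariant subspace is $A$-invariant, and its orthogonal complement is again $A^T$-invariant. Consequently $\mathbb R^n$ is an orthogonal sum of minimal nonzero $A^T$-invariant subspaces.

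The real and imaginary parts of a complex eigenvector span an invariant subspace. Each summand is therefore a line, or a plane on which $A^T$ has no real eigenvalue. In an adapted orthonormal basis, $A$ is block diagonal with $1\times1$ blocks and with $2\times2$ blocks having non-real eigenvalues.

Let a $2\times2$ block $B$ share an eigenvalue with another block $C$. Then $B^T$ and $C^T$ have the same irreducible characteristic polynomial, so $XB^T=C^TX$ for some real nonsingular $X$. Both $Y=X$ and $Y=XB^T$ satisfy $YB^T=C^TY$. For either choice, the graph $\{(u,Yu):u\in\mathbb R^2\}$ in the sum of the two planes is invariant under $A^T$. It is then invariant under $A$, which means $YB=CY$. Using this for both choices, we obtain

$$XB^TB=CXB^T=XBB^T ,$$

so $B$ is normal. Collecting all normal blocks in $N$ gives the stated form.

Conversely, let $A$ have this form, and split $b=b^{(0)}+\dots+b^{(m)}$ according to the blocks. The characteristic polynomials of the blocks are pairwise coprime. By the Chinese remainder theorem and the Cayley–Hamilton theorem, there are real polynomials $p_j$ with $p_j(A^T)b=b^{(j)}$. Hence $\mathcal L(b^{(j)})\subseteq\mathcal L(b)$.

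Theorem 2, applied to $N$, gives $A^{-1}b^{(0)}\in\mathcal L(b^{(0)})$. For $j\ge1$, either $b^{(j)}=0$ or $\mathcal L(b^{(j)})$ is the whole plane of $B_j$, since $B_j^T$ has no real eigenvector. In both cases $A^{-1}b^{(j)}\in\mathcal L(b^{(j)})$. Summing over $j$ yields $A^{-1}b\in\mathcal L(b)$, and Lemma 1 completes the proof. □
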